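# Randomized Strategies for Concurrent Parameterized Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, Eve faces opponents whose number is fixed but hidden from her. The known algorithms treat pure strategies and reachability objectives, and track which numbers are consistent with the history. With randomized strategies this is no longer enough. Eve may learn the number statistically without ever ruling one out, and her opponents choose how much evidence she gets.

We solve these games for randomized strategies and parity objectives. We assume that the numbers of opponents fall into finitely many types, as they do for arenas described by regular languages, and that the opponents observe the whole history. We prove that the games are determined. Limit-sure and almost-sure winning are PSPACE-complete when the types are listed explicitly, and the antichains describing both winning regions can then be listed in polynomial space. Finally, the value can be computed to any prescribed precision; for this last algorithm we prove termination but no complexity bound.

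## 1 Introduction

**Parameterized verification.** A component of a distributed system often has to work without knowing how many other components there are. When the others are not trusted, designing it amounts to finding one strategy for infinitely many games, one for each size of the system.

**Concurrent parameterized games.** Bertrand, Bouyer and Majumdar [9] formalized this problem as a game between Eve and an unknown number of opponents. They showed that reachability with pure strategies is PSPACE-complete. Bertrand, Bouyer and Staquet [11] then computed the whole winning region. They represent it as an antichain of pairs $(v,K)$, where the *knowledge set* $K$ contains the numbers that Eve still considers possible.

Pure strategies are weak in concurrent games, as matching pennies shows. With a known number of players, the central questions concern randomized strategies [1, 2, 4]. Can Eve win *almost surely*, that is, with probability 1? Can she win *limit surely*, that is, with probability arbitrarily close to 1? What is the *value* of the game? Hidden information usually puts the last two questions out of reach: already for probabilistic automata, value 1 is undecidable [18] and the value cannot be approximated [20].

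**Contributions.** We answer the three questions for parity objectives on arenas with finitely many types (Theorem 2.5). The arenas may have stochastic transitions. Almost-sure and limit-sure winning are PSPACE-complete for explicitly listed types, and the upper bounds apply to the arenas of [11] with finite unions of intervals as constraints. The games are determined, and their value can be approximated to any precision.

The difficulty is that the opponents can reveal arbitrarily little information per round and still make progress (Example 2.4). Thus there is no least positive amount by which Eve's belief can move.

Our main tool is the geometric mean of her belief. A Bayesian update multiplies it by a factor that does not depend on the belief, which lets us remove the belief from the state space. For limit-sure winning, this yields one finite system of equations per knowledge set. For the value, it yields a checkable refutation of every wrong candidate for the value function, and compactness turns these refutations into an algorithm.

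**Related work.** The closest results concern multiple-environment Markov decision processes (MEMDPs) [22], which are our games when the opponents have no choices. For MEMDPs, almost-sure winning is PSPACE-complete [25, 26]. Chatterjee, Doyen, Raskin and Sankur [15] proved the same for limit-sure parity and gave an approximation algorithm, which Bordais and Raskin [13] improved. These works provide our lower bounds and the recursion over sets of environments. Their learning arguments use a fixed statistical gap between any two distinct transition distributions, and there is no such gap when opponents choose the distributions.

Asta and Avni [5] study turn-based games with deterministic transitions against an opponent of unknown type. The papers [8, 10] study parameterized games in which all players cooperate. In game-theoretic terms, our games have incomplete information on one side [6]. That literature mainly concerns discounted and long-run average payoffs; see [24, 27]. We know of no earlier algorithm for limit-sure winning or for parity values in our model.

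Several techniques are borrowed. With complete information, parity values are iterated limits of discounted values [3]. Semi-algebraic methods for stochastic games go back to [12]. The geometric mean underlies the Hellinger affinity [19]. Section 4 adapts three ideas from viscosity solutions: doubling of variables, Jensen's perturbation argument [16], and correctors [17]. Comparison arguments from that theory were applied to repeated games in [14].

## 2 Concurrent Parameterized Games

We write $\mathrm{Dist}(X)$ for the set of probability distributions on a finite set $X$.

**Definition 2.1 (Parameterized arena).** A *parameterized arena* is a tuple $(V,\Sigma,\Delta)$, where $V$ is a finite set of vertices and $\Sigma$ is a finite set of actions. For each vertex $v$ and number of opponents $k$, the set $\Delta(v,k)\subseteq \mathrm{Dist}(V)^\Sigma$ is a nonempty rational polytope of *moves*. Only finitely many different maps $\Delta(\cdot,k)$ may occur.

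At $v$, Eve chooses $a\in\Sigma$, and her opponents simultaneously choose $\mu\in\Delta(v,k)$. The next vertex has distribution $\mu(a)$. Convexity accounts for the opponents' randomization.

We call the maps $\Delta(\cdot,k)$ *types*. From now on, $k\in\{1,\dots,m\}$ denotes a type, and a knowledge set is a set of types. The *explicit encoding* of an arena lists its polytopes type by type. Each polytope is given as a projection of a system of rational linear inequalities; this includes lists of extreme points.

The definition covers the following models.

- In [11], each triple $(v,a,k)$ has a set of successors. We allow every $\mu$ such that each $\mu(a)$ is supported by the corresponding set, and we send disabled actions to a losing sink. When the constraints are finite unions of intervals, their endpoints delimit linearly many types, so the translation is polynomial.
- With regular languages on the edges [9], we take the convex hull of the maps $\Sigma\to V$ that $k$ opponents can realize. The set of tuples of automaton states reached by words of length $k$ is effectively ultimately periodic in $k$. Hence the translation is effective, though not polynomial.
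- An MEMDP is an arena whose polytopes are points.

A *history* is a word of $(V\Sigma)^*V$, and a *play* is a word of $(V\Sigma)^\omega$.

**Definition 2.2 (Strategy).** A strategy $\sigma$ of Eve maps histories to $\mathrm{Dist}(\Sigma)$. A strategy of the opponents is a tuple $\tau=(\tau_k)_k$, where $\tau_k$ maps each history ending in $v$ to a move of $\Delta(v,k)$.

So Eve sees neither the type nor the moves, whereas the opponents know their type and her past actions. Private memory would not help them, since a move can be replaced by its conditional expectation given the history and the type. We write $\mathbb P^{\sigma,\tau}_{v,k}$ for the distribution of the play from $v$ under type $k$.

A *parity game* adds priorities $\mathrm{pr}:V\to\{1,\dots,d\}$, where we may assume $d\le |V|+1$. The set $\mathsf{Win}$ contains the plays whose largest priority seen infinitely often is even. Reachability is a special case, and every $\omega$-regular objective reduces to parity by a product with a deterministic automaton. For a nonempty knowledge set $K$, let
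$$\mathrm{val}(v,K)=\sup_\sigma\ \min_{k\in K}\ \inf_\tau\ \mathbb P^{\sigma,\tau}_{v,k}(\mathsf{Win}).$$
The pair $(v,K)$ is *limit-sure winning* if $\mathrm{val}(v,K)=1$. It is *almost-sure winning* if, in addition, the supremum is attained. By convention $(v,\emptyset)$ is both. The two winning regions are downward-closed in $K$, so each is described by the antichain of its maximal elements.

**Example 2.3.** There are three doors. In each round, a single opponent must guard exactly one of them, while two or more opponents must guard exactly two. Eve may open a door and see whether it is guarded. She may instead end the game by announcing whether she has a single opponent, and she wins only by a correct announcement.

Every finite sequence of observations is possible under both types. Hence her knowledge set never shrinks, and she cannot win almost surely. However, if she opens doors uniformly at random, she finds a guard with frequency $1/3$ or $2/3$ according to the type. She therefore wins limit surely.

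**Example 2.4.** Eve may again announce one of two types, or she may wait. When she waits, she observes one of $x_0,x_1,z$. The opponents choose $s\in[0,1]$, and the probabilities under the two types are
$$\left(\tfrac12,\tfrac{1-s}2,\tfrac s2\right)\qquad\text{and}\qquad\left(\tfrac{1-s}2,\tfrac12,\tfrac s2\right).$$
Eve wins by a correct announcement, or by waiting forever and seeing $z$ finitely often.

The only move common to both types is $s=0$, and Eve beats it by waiting. Nevertheless the value is $1/2$, which she obtains by guessing. Indeed, let the opponents play $s=\delta/n$ in round $n$. If Eve waits forever, then $z$ occurs infinitely often almost surely. The Hellinger affinity of the two distributions is $\sqrt{1-s}+s/2=1-O(s^2)$. As $\delta\to0$, the product of these affinities tends to 1, so the total variation distance between the two laws of the observations tends to 0. The same effect underlies the square-root law of covert communication [7].

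For a vector of weights $p\in\mathbb R_{\ge0}^m$, we also define
$$f(v,p)=\sup_\sigma\inf_\tau\sum_k p_k\,\mathbb P^{\sigma,\tau}_{v,k}(\mathsf{Win}).\tag{1}$$

**Theorem 2.5.** *For parity games on the arenas of Definition 2.1:*

1. *The supremum and the infimum in (1) commute. Moreover, $\mathrm{val}(v,K)=\min_{p\in\mathrm{Dist}(K)}f(v,p)$.*
2. *Under the explicit encoding, deciding whether $(v,K)$ is limit-sure winning is PSPACE-complete.*
3. *Under the explicit encoding, deciding whether $(v,K)$ is almost-sure winning is PSPACE-complete.*
4. *There is an algorithm that, given a game, a pair $(v,K)$ and a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of $\mathrm{val}(v,K)$.*

By items 2 and 3, both antichains can be listed in polynomial working space: enumerate all pairs, and test whether each is winning and maximal.

## 3 Algorithms for the winning regions

### 3.1 A summary of the tools

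We use Renegar's bounds for the theory of the reals.

**Theorem 3.1 ([23, Theorems 1.1 and 1.2]).** *Fix bounds on the degree and on the number of quantifier blocks. Consider prenex formulas that apply an arbitrary Boolean function $B$ to a list of integer polynomial inequalities. Let $n$ be the size of the formula, not counting $B$.*

1. *Sentences can be decided in space polynomial in $n$, with an oracle for $B$.*
2. *Every formula is equivalent to a quantifier-free formula whose polynomials have degree at most $2^{n^{O(1)}}$. The bound does not depend on $B$.*

Renegar states item 1 as a polynomial bound on parallel time. The space bound follows by the usual simulation.

We also use a special case of a theorem of Maitra, Purves and Sudderth.

**Theorem 3.2 ([21]).** *Consider a one-player game on countably many states, each with a nonempty closed set of available distributions. Fix an initial state, and let $M(E)$ be the supremum, over strategies, of the probability of a set $E$ of plays. If $E$ is Borel, then $M(E)=\inf\{M(O): O\supseteq E \text{ open}\}$.*

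Call a set $Z\subseteq(0,1]^d$ *large* if
$$\exists b_d>0\ \forall t_d\in(0,b_d)\ \cdots\ \exists b_1>0\ \forall t_1\in(0,b_1):\quad (t_1,\dots,t_d)\in Z.$$
Large sets are nonempty, and the intersection of two large sets is large.

Products of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_L$ for the indicator of a set $L$, and $|p|=\sum_k|p_k|$. For $\ell\in\mathbb R^m_{\ge0}$, let
$$\bar\ell=|\ell|/m,\qquad \Phi(\ell)=\Big(\prod_k\ell_k\Big)^{1/m}.$$
Then $\Phi(p\ell)=\Phi(p)\Phi(\ell)$. Also $\Phi(\ell)\le\bar\ell$, with equality exactly when $\ell$ is a multiple of $\mathbf 1$.

### 3.2 Fixed-point characterization of the value

All our functions on $V\times\mathbb R^m_{\ge0}$ are positively homogeneous of degree one in $p$, and have finite norm $\|U\|=\sup_{v,\,|p|=1}|U(v,p)|$. Let $\mathcal F$ be the set of functions of the form
$$F(v,p)=\sup_{x\in G_v}\langle p,x\rangle,\qquad \emptyset\ne G_v\subseteq[0,1]^m.\tag{2}$$
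These functions are convex, nondecreasing and 1-Lipschitz for $|\cdot|$. The set $\mathcal F$ is compact, because the nonempty closed subsets of $[0,1]^m$ form a compact space for the Hausdorff distance. We have $f\in\mathcal F$, since the components $\tau_k$ are chosen independently in (1).

Let $Y_v=\prod_k\Delta(v,k)$. For $y\in Y_v$, the *likelihood vector* of a successor $w$ under an action $a$ is $y^{a,w}=(y_k(a)(w))_k$. Note that $\sum_w y^{a,w}=\mathbf 1$.

Put $r_v=1$ if $\mathrm{pr}(v)$ is even, and $r_v=0$ otherwise. For $t\in(0,1]^d$, write $t_v=t_{\mathrm{pr}(v)}$ and define
$$T_tU(v,p)=t_vr_v|p|+(1-t_v)\inf_{y\in Y_v}\max_{a\in\Sigma}\sum_{w\in V}U(w,p\,y^{a,w}).$$
This operator is monotone, and $T_t(U+c|p|)=T_tU+(1-t_v)c|p|$ for every real $c$. Hence it is a contraction, and we write $f_t$ for its fixed point.

**Lemma 3.3 (Comparison).** *If at every point $U\ge f_t$ or $U\ge T_tU$, then $U\ge f_t$ everywhere. The same holds with all inequalities reversed.*

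*Proof.* Let $\theta\ge0$ be least such that $f_t\le U+\theta|p|$. Where $U\ge T_tU$, we have $f_t=T_tf_t\le U+(1-\min_jt_j)\theta|p|$. This also holds where $U\ge f_t$. Hence $\theta=0$. The other statement is symmetric. ∎

**Theorem 3.4.** *Item 1 of Theorem 2.5 holds. Moreover, for every $\eta>0$, the set $\{t:\|f_t-f\|\le\eta\}$ is large.*

The proof, given in Appendix A, sends $t_1,\dots,t_d$ to zero one after another.

### 3.3 The limit-sure winning region

We proceed by induction on the nonempty knowledge set $K$. After discarding the other types, we may assume $K=\{1,\dots,m\}$. In this subsection, "winning" means limit-sure winning, and "losing" means not winning.

Define the *losses* $g=|p|-f$ and $g_t=|p|-f_t$. By (2), $g$ is nondecreasing and 1-Lipschitz. A pair $(v,L)$ is winning exactly when $g(v,\mathbf 1_L)=0$. In that case $g(v,\cdot)$ vanishes on all vectors supported by $L$.

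Let $S$ be the set of vertices at which every proper subset of $K$ is winning. Outside $S$, the set $K$ is losing. For $w\notin S$, put
$$R(w,\ell)=\max\Big\{\min_{k\in L}\ell_k\ :\ L\subsetneq K,\ (w,L)\text{ losing}\Big\}.$$

**Lemma 3.5.** *There is $\beta\in(0,1]$ such that*
$$g(w,\ell)\le\Phi(\ell)\quad(w\in S),\qquad \beta R(w,\ell)\le g(w,\ell)\le mR(w,\ell)\quad(w\notin S).$$

*Proof.* For $w\in S$, setting any coordinate of $\ell$ to zero makes $g(w,\ell)$ vanish. Thus $g(w,\ell)\le\min_k\ell_k\le\Phi(\ell)$.

Let $\beta$ be the least positive number among $1$ and all the $g(w,\mathbf 1_L)$. The lower bound follows from $\ell\ge(\min_{k\in L}\ell_k)\mathbf 1_L$.

For the upper bound, consider $L=\{k:\ell_k>R(w,\ell)\}$. This is a proper subset of $K$, because $R(w,\ell)$ is a coordinate of $\ell$. It is winning at $w$ by the definition of $R$. Hence $g(w,\ell)\le\sum_{k\notin L}\ell_k\le mR(w,\ell)$. ∎

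**Definition 3.6.** For $t\in(0,1]^d$, let $c_t\in[0,1]^S$ be the solution of
$$c(v)=t_v(1-r_v)+(1-t_v)\max_{y\in Y_v}\min_{a\in\Sigma}\Big[\sum_{w\in S}\Phi(y^{a,w})\,c(w)+\frac1m\sum_{w\notin S}R(w,y^{a,w})\Big].\tag{3}$$

Both $\Phi(\ell)$ and $R(w,\ell)/m$ are at most $\bar\ell$. So the right-hand side is a monotone contraction of $[0,1]^S$, and $c_t$ is well defined.

No belief appears in (3). Intuitively, when the types behave differently, the geometric means sum to less than one, and the missing mass counts as a win for Eve.

**Theorem 3.7.** *For $v\in S$, the pair $(v,K)$ is limit-sure winning if and only if $\{t:c_t(v)<\varepsilon\}$ is large for every $\varepsilon>0$.*

*Proof.* The loss $g_t$ is the fixed point of
$$T'_tU(v,p)=t_v(1-r_v)|p|+(1-t_v)\sup_y\min_a\sum_wU(w,p\,y^{a,w}),$$
and Lemma 3.3 applies to $g_t$ and $T'_t$. Fix $\delta\in(0,1)$, $\eta>0$, and $t$ with $\|g_t-g\|\le\eta$. Put $\alpha=\beta\delta^m$ and define
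$$U^+(w,p)=(\delta+\eta)|p|+\begin{cases}\frac{m^2}{\delta}\,c_t(w)\Phi(p)&w\in S,\\ mR(w,p)&w\notin S,\end{cases}$$
$$U^-(w,p)=-(\alpha\delta+\eta)|p|+\begin{cases}\alpha\, c_t(w)\Phi(p)&w\in S,\\ \beta R(w,p)&w\notin S.\end{cases}$$
We show that $U^-\le g_t\le U^+$. By homogeneity it suffices to check the hypothesis of Lemma 3.3 at points $(u,p)$ with $|p|=1$. If $u\notin S$ or $\Phi(p)<\delta$, both inequalities follow directly from Lemma 3.5.

Suppose $u\in S$ and $\Phi(p)\ge\delta$. Then $\delta^m\le p_k\le1$ for all $k$, so for $w\notin S$,
$$mR(w,p\ell)\le\frac{m^2}\delta\Phi(p)\frac{R(w,\ell)}m,\qquad \beta R(w,p\ell)\ge\alpha\Phi(p)\frac{R(w,\ell)}m.$$
Let $J$ be the bracket in (3), evaluated at $c_t$, for given $y$ and $a$. Since $\Phi$ is multiplicative,
$$\sum_wU^+(w,p\,y^{a,w})\le\delta+\eta+\frac{m^2}\delta\Phi(p)J,\qquad \sum_wU^-(w,p\,y^{a,w})\ge-\alpha\delta-\eta+\alpha\Phi(p)J.$$
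We also have $\alpha\Phi(p)\le1\le m^2\Phi(p)/\delta$. Equation (3) now gives $T'_tU^+\le U^+$ and $T'_tU^-\ge U^-$ at $(u,p)$. Hence $U^-\le g_t\le U^+$ everywhere.

Evaluating at $(v,\mathbf 1)$ and using $\|g_t-g\|\le\eta$, we get
$$\beta\delta^m\big(c_t(v)-m\delta\big)-2m\eta\ \le\ g(v,\mathbf 1)\ \le\ m\delta+2m\eta+\frac{m^2}\delta c_t(v).$$
By Theorem 3.4, for all $\delta$ and $\eta$ this holds on a large set of $t$.

If $g(v,\mathbf 1)=0$, choose $\delta$ small and then $\eta$ small. The left inequality gives $c_t(v)<\varepsilon$ on a large set. Conversely, suppose that $c_t(v)<\delta^2$ on a large set, for every $\delta$. The right inequality gives $g(v,\mathbf 1)\le(m+m^2)\delta+2m\eta$ for all $\delta$ and $\eta$, so $g(v,\mathbf 1)=0$. ∎

*Proof of Theorem 2.5, item 2.* Hardness already holds for MEMDPs [15]. For membership, we compute $S$ by recursive calls on proper subsets of $K$, and then test the criterion of Theorem 3.7.

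*A small formula.* We have $c_t(v)<\varepsilon$ exactly when some $c\in[0,1]^S$ with $c(v)<\varepsilon$ satisfies (3) with "$\ge$" in place of "$=$". We express this by an $\exists\forall$ formula with polynomially many atoms of bounded degree. Its universal variables are the moves $y$, the numbers $\Phi(y^{a,w})$ and $R(w,y^{a,w})$, and auxiliary variables for the polytopes and for partial products. The definitions of these variables appear as premises.

Only the definition of $R$ needs care, since there may be exponentially many losing sets. The number $R(w,\ell)$ is a coordinate of $\ell$. Which coordinate it is depends only on the order of the coordinates and on the answers for proper subsets of $K$. We therefore include all comparisons among these coordinates and the variable for $R(w,\ell)$ as atoms, and let the Boolean function $B$ select the right one. Recursive calls evaluate $B$ in polynomial space.

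*Removing the alternations in "large".* By Theorem 3.1, there is a power of two $N$, with polynomially many bits, such that each set $Z_\varepsilon=\{t:c_t(v)<\varepsilon\}$ is described by the signs of finitely many polynomials in $t$ of degree less than $N$.

Consider a nonzero polynomial in $t$, and its monomial with the lexicographically least exponent vector. By induction on $d$, the polynomial has the sign of this monomial on a large set. If its degree is less than $N$, it has the same sign on the curve
$$t(s)=\big(s^{N^{d-1}},\dots,s^N,s\big)$$
for all small $s>0$. Hence $Z_\varepsilon$ is large exactly when it contains $t(s)$ for all small $s$.

Repeated squaring defines $t(s)$ with polynomially many existential variables. The criterion becomes
$$\forall\varepsilon>0\ \exists b>0\ \forall s\in(0,b):\quad c_{t(s)}(v)<\varepsilon,$$
which is a sentence with five quantifier blocks. Theorem 3.1 decides it in polynomial space, apart from the recursive calls. The recursion has depth at most $m$, so the total space is polynomial. ∎

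### 3.4 The almost-sure winning region

Let $\nabla(v,a,w)$ be the set of types $k$ such that $\mu(a)(w)>0$ for some $\mu\in\Delta(v,k)$. Fix a nonempty knowledge set $K$. A transition $(v,a,w)$ is *refining* if $K\not\subseteq\nabla(v,a,w)$.

**Definition 3.8.** Let $X\subseteq V$. An action $a$ is *$X$-safe* at $v$ if, for every $w$:

- $(w,K\cap\nabla(v,a,w))$ is almost-sure winning when $(v,a,w)$ is refining;
- $w\in X$ otherwise.

For $k\in K$, the game $\mathcal G_k[X]$ has the single type $k$. In it, unsafe actions lead to a losing sink, and refining transitions of safe actions lead to a winning sink. Let $\mathsf{Good}(X)$ be the set of vertices that have value 1 in $\mathcal G_k[X]$ for every $k\in K$.

The operator $\mathsf{Good}$ is monotone, since enlarging $X$ only changes transitions that led to the losing sink.

**Theorem 3.9.** *The set $X^*$ of vertices $v$ such that $(v,K)$ is almost-sure winning is the greatest fixed point of $\mathsf{Good}$.*

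*Proof.* Let $\sigma$ win almost surely from $(v,K)$. Consider a history whose actions all have positive probability under $\sigma$, and whose transitions are all possible for a type $k\in K$. Opponents of type $k$ can give this history positive probability and then continue arbitrarily. So the continuation of $\sigma$ wins almost surely against $k$. It follows that $\sigma$ uses only $X^*$-safe actions until a refining transition occurs. Thus $\sigma$ wins every $\mathcal G_k[X^*]$ almost surely, and $X^*\subseteq\mathsf{Good}(X^*)$.

Conversely, let $X\subseteq\mathsf{Good}(X)$. Every vertex of $X$ then has a safe action. For $v\in X$ and $k\in K$, choose a strategy $\sigma_{v,k}$ that uses only safe actions and wins $\mathcal G_k[X]$ from $v$ with probability at least $3/4$.

Apply Theorem 3.2 to the opponents facing $\sigma_{v,k}$, with histories as states and the losing plays as $E$. We obtain a set of histories, called *alarms*, with two properties. Every losing play has an alarm as a prefix. Opponents of type $k$ can reach an alarm with probability at most $1/2$.

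Eve now plays in phases, cycling through the types of $K$. A phase for $k$ that starts at $v$ follows $\sigma_{v,k}$ until an alarm occurs. At the first refining transition, she switches permanently to an almost-sure winning strategy for the smaller knowledge set, which contains the true type. Until then, the play stays in $X$.

Each phase for the true type ends in an alarm with conditional probability at most $1/2$. So there are almost surely finitely many phases. The last one either takes a refining transition, after which Eve wins almost surely, or runs forever without an alarm. In the second case the play is winning, whichever type that phase was meant for. Hence $X\subseteq X^*$. ∎

*Proof of Theorem 2.5, item 3.* Hardness already holds for MEMDPs [26]. For membership, iterate $\mathsf{Good}$ from $V$; this stabilizes after at most $|V|$ steps. Each step determines the safe actions by recursive calls on proper subsets of $K$, and applies item 2 to the games $\mathcal G_k[X]$. The recursion has depth at most $m$. ∎

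## 4 Computing the value

Theorem 3.4 does not say how small the numbers $t_j$ must be. We therefore approximate $f$ by eliminating the other elements of $\mathcal F$.

### 4.1 Barriers

**Definition 4.1 (Barrier).** Let $F\in\mathcal F$, $\eta>0$ and $t\in(0,1]^d$. A function $U$ is an *$(\eta,t)$-barrier for $F$* if one of the following holds:

- *(upper barrier)* $U\ge\min(F+\eta|p|,\ T_tU)$ everywhere, and $U<F-\eta|p|$ somewhere;
- *(lower barrier)* $U\le\max(F-\eta|p|,\ T_tU)$ everywhere, and $U>F+\eta|p|$ somewhere.

**Lemma 4.2.** *If $U$ is an $(\eta,t)$-barrier for $F$, then $\|f_t-F\|>\eta$. Moreover, $U$ is an $(\eta',t)$-barrier for $F'$ whenever $\eta'+\|F-F'\|\le\eta$.*

*Proof.* Suppose $\|f_t-F\|\le\eta$. By Lemma 3.3, an upper barrier satisfies $U\ge f_t\ge F-\eta|p|$ everywhere, a contradiction. Lower barriers are symmetric. The second claim is immediate from the definition. ∎

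A set or function is *semi-algebraic* if it is first-order definable over the ordered field of reals, with real parameters allowed.

**Theorem 4.3 (Separation).** *For any two distinct $F^+,F^-\in\mathcal F$, there are $\eta>0$ and a family $(U_t)_{t\in(0,1]^d}$, semi-algebraic jointly in $t$ and $p$, such that each $U_t$ is an $(\eta,t)$-barrier for $F^+$ or for $F^-$.*

### 4.2 Separating two candidates

We need a lemma about convex functions, proved in Appendix B. Put $H(\ell)=\bar\ell-\Phi(\ell)$. Given $S\subseteq V$, put
$$D(w,\ell)=\bar\ell-\mathbf 1_S(w)\,\Phi(\ell).$$

**Lemma 4.4.** *Let $F^+,F^-\in\mathcal F$ agree whenever $p$ has a zero coordinate, and suppose that $F^+>F^-$ somewhere. Then there are a nonempty set $S\subseteq V$, vectors $q^\pm\in\mathbb R^m_{>0}$ and $x^\pm\in\mathbb R^m$, a quadratic form $P$, reals $(\rho_v)_{v\in S}$ and $\kappa>0$, such that the functions*
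$$e^\pm(w,\ell)=F^\pm(w,q^\pm\ell)-\langle x^\pm,\ell\rangle$$
*satisfy:*

- *(a) $e^\pm(v,\mathbf 1)=0$ and $e^+(v,\mathbf 1+h)=P(h)+o(|h|^2)$ for all $v\in S$;*
- *(b) $e^--e^+\ge6\kappa D$ everywhere;*
- *(c) $r_v|q^+|-\langle x^+,\mathbf 1\rangle+\kappa\le\rho_v\le r_v|q^-|-\langle x^-,\mathbf 1\rangle-\kappa$ for all $v\in S$.*

*Proof of Theorem 4.3.* Take a minimal set of types that supports a vector at which $F^+$ and $F^-$ differ. On the corresponding face of $\mathbb R^m_{\ge0}$, the operator $T_t$ only uses values on that face. If $\eta\le1$, an upper barrier on the face extends by $2|p|$ outside it, and a lower barrier extends by $-|p|$. We may thus discard the other types. After exchanging $F^+$ and $F^-$ if necessary, Lemma 4.4 applies.

**Step 1: a semi-algebraic function between $e^+$ and $e^-$.** Let $\Lambda=\{\ell\ge0:\bar\ell=1\}$. On this compact set, $H(\ell)$ is at least a positive constant times $|\ell-\mathbf 1|^2$. Indeed, $H$ vanishes only at $\mathbf 1$, where its Hessian along $\Lambda$ is positive definite.

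Let $Q$ be the homogeneous function equal to $P(\ell-\mathbf 1)+3\kappa H(\ell)$ on $\Lambda$. It is smooth near $\mathbf 1$, with $Q(\mathbf 1)=0$ and $\nabla Q(\mathbf 1)=0$.

We approximate $e^++3\kappa D$ on $V\times\Lambda$ with error at most $\kappa D$. Near $S\times\{\mathbf 1\}$, the function $Q$ does this, by (a). Outside any neighborhood of $S\times\{\mathbf 1\}$, the function $D$ is bounded below by a positive constant, so polynomials do it, by the Weierstrass theorem. Combine the two approximations with a continuous semi-algebraic cutoff, and extend by homogeneity.

This gives a continuous semi-algebraic function $\psi$, equal to $Q$ near $S\times\{\mathbf 1\}$. By (b),
$$e^++2\kappa D\ \le\ \psi\ \le\ e^--2\kappa D.\tag{4}$$

**Step 2: freezing the belief.** We claim that $\mathbf 1$ has an open neighborhood $\mathcal N$ in $\Lambda$ such that $\psi=Q$ on $S\times\mathcal N$ and, for all $z\in\mathcal N$, $w\in V$ and $\ell\ge0$,
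$$\big|\psi(w,z\ell)-\langle\nabla Q(z),z\ell\rangle-\Phi(z)\psi(w,\ell)\big|\le\tfrac\kappa2\Phi(z)D(w,\ell).\tag{5}$$
By homogeneity, assume $\ell\in\Lambda$. Suppose first that $w\in S$ and that $\ell$ lies in a fixed small ball around $\mathbf 1$. For $z$ near $\mathbf 1$, the expression inside the absolute value is
$$Q(z\ell)-\langle\nabla Q(z),z\ell\rangle-\Phi(z)Q(\ell).$$
It vanishes at $\ell=\mathbf 1$, by Euler's identity $Q(z)=\langle\nabla Q(z),z\rangle$, and so does its gradient in $\ell$. Its Hessian in $\ell$ tends to zero uniformly as $z\to\mathbf 1$. The quadratic lower bound on $H$ then gives (5). For all other $(w,\ell)$, the function $D$ is bounded below, and the left-hand side tends to zero uniformly as $z\to\mathbf 1$. This proves the claim.

Below, $s$ is a sign, $+1$ or $-1$, which also selects between $F^+$ and $F^-$, and so on. For $0<\gamma\le\kappa/2$, put
$$B^s(z)=\langle x^s,z\rangle+Q(z)-s\kappa H(z)-s\gamma\Phi(z).$$
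We shrink $\mathcal N$ so that, for both signs, all such $\gamma$, all $v\in S$ and all $z\in\mathcal N$,
$$s\big(r_v|q^sz|-B^s(z)-\Phi(z)\rho_v\big)\le0.\tag{6}$$
This is possible because the left-hand side is largest for $\gamma=\kappa/2$, and is then at most $-\kappa/2$ at $z=\mathbf 1$, by (c).

Now fix $\gamma$ so small that $2\gamma\le\kappa D$ on $(V\times\Lambda)\setminus(S\times\mathcal N)$. Then fix $\eta\in(0,1]$ such that $\eta|q^\pm z|<\gamma$ for all $z\in\Lambda$. None of these choices depends on $t$.

**Step 3: a system without beliefs.** For $t\in(0,1]^d$, let $u_t\in\mathbb R^S$ solve
$$u(v)=t_v\rho_v+(1-t_v)\min_{y\in Y_v}\max_{a\in\Sigma}\Big[\sum_{w\in V}\psi(w,y^{a,w})+\sum_{w\in S}\Phi(y^{a,w})\,u(w)\Big].\tag{7}$$
The right-hand side is a contraction. So $u_t$ exists, is unique, and is semi-algebraic in $t$.

If $\min u_t\le0$, let $s=+1$ and $b=-\min u_t$. Otherwise, let $s=-1$ and $b=\max u_t$. In both cases $b\ge0$. Also $s(u_t(w)+sb)\ge0$ for all $w\in S$, with equality at some $v_0\in S$. For $z\ge0$, define
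$$U_t(w,q^sz)=\langle x^s,z\rangle+\psi(w,z)-s\kappa D(w,z)+\mathbf 1_S(w)\big(u_t(w)+sb-s\gamma\big)\Phi(z).$$
This family is semi-algebraic. We check that $U_t$ is an upper barrier for $F^+$ when $s=+1$, and a lower barrier for $F^-$ when $s=-1$.

**Step 4: verification.** By homogeneity, assume $z\in\Lambda$. At the point $(v_0,q^s)$, we have
$$s(U_t-F^s)=-\gamma<-\eta|q^s|.$$
For $(w,z)\notin S\times\mathcal N$, inequality (4) gives
$$s(U_t-F^s)(w,q^sz)\ge\kappa D(w,z)-\gamma\ge\gamma>\eta|q^sz|.$$
It remains to prove that $s(T_tU_t-U_t)\le0$ at $(v,q^sz)$ when $v\in S$ and $z\in\mathcal N$. At such a point,
$$U_t(v,q^sz)=B^s(z)+(u_t(v)+sb)\Phi(z).$$
Fix $y$ and $a$. Let $J$ be the bracket in (7), evaluated at $u_t$, and let
$$\theta=\sum_wD(w,y^{a,w})=1-\sum_{w\in S}\Phi(y^{a,w})\ge0.$$
Sum (5) over $w$ with $\ell=y^{a,w}$, and use Euler's identity. This gives
$$\sum_w\psi(w,z\,y^{a,w})=Q(z)+\Phi(z)\sum_w\psi(w,y^{a,w})+E,\qquad|E|\le\tfrac\kappa2\Phi(z)\theta.$$
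Since $\Phi$ is multiplicative, it follows that
$$\sum_wU_t(w,q^sz\,y^{a,w})=B^s(z)+\Phi(z)(J+sb)+\big[E-s\Phi(z)(\kappa+b-\gamma)\theta\big].$$
The last bracket, multiplied by $s$, is nonpositive, because $\kappa+b-\gamma\ge\kappa/2$. Apply the monotone operation $\inf_y\max_a$ and use (7). We obtain
$$s(T_tU_t-U_t)(v,q^sz)\ \le\ t_v\Big(s\big(r_v|q^sz|-B^s(z)-\Phi(z)\rho_v\big)-b\,\Phi(z)\Big).$$
The right-hand side is nonpositive by (6). ∎

### 4.3 The algorithm

*Proof of Theorem 2.5, item 4.* Let $\mathcal F_n$ be the finite set of functions (2) with all $G_v\subseteq\{0,\frac1n,\dots,1\}^m$. Every element of $\mathcal F$ is within $1/n$ of an element of $\mathcal F_n$.

A *template* consists of one first-order formula over the reals for each vertex. The formulas have integer coefficients, and their free variables are $t$, $p$, an output value and some parameters. Templates can be enumerated, and every semi-algebraic family $(U_t)$ arises from one by fixing its parameters.

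A template *rejects $F\in\mathcal F_n$ at stage $n$* if, for some value of the parameters, it defines a $(2/n,t)$-barrier for $F$ for a large set of $t$. This is a first-order sentence over the reals, so it is decidable by Tarski's theorem.

At stage $n=1,2,\dots$, the algorithm removes from $\mathcal F_n$ the functions rejected by one of the first $n$ templates. It stops when $1/n\le\varepsilon/2$ and the survivors are pairwise within $\varepsilon/2$. It then picks a survivor $F$ and returns $\min_{p\in\mathrm{Dist}(K)}F(v,p)$, which is the value of a rational linear program.

*Correctness.* By Lemma 4.2 and Theorem 3.4, a rejected function is at distance at least $2/n$ from $f$. So some survivor is within $1/n$ of $f$. When the algorithm stops, every survivor is therefore within $\varepsilon$ of $f$. By item 1 of Theorem 2.5, the output is within $\varepsilon$ of $\mathrm{val}(v,K)$.

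*Termination.* Otherwise, every sufficiently late stage has a survivor $F_n$ with $\|F_n-f\|\ge\varepsilon/4$. By compactness, a subsequence converges to some $F'\in\mathcal F$ with $F'\ne f$. Apply Theorem 4.3 to $f$ and $F'$, obtaining $\eta$ and $(U_t)$.

On the large set where $\|f_t-f\|\le\eta$, the function $U_t$ is not an $(\eta,t)$-barrier for $f$. So it is one for $F'$. Far enough along the subsequence, the template of $(U_t)$ is among the first $n$, and $2/n+\|F_n-F'\|\le\eta$. By Lemma 4.2, this template rejects $F_n$, a contradiction. ∎

## 5 Conclusion

For parity objectives and finitely many types, the almost-sure and limit-sure winning regions are computable antichains of knowledge sets, although knowledge sets no longer capture everything Eve learns. With explicitly listed types, both problems have the same complexity as for MEMDPs. The value can be approximated to any precision.

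Two questions of complexity remain. The approximation algorithm terminates by compactness, and we have no explicit bound on its running time. For arenas given succinctly by regular languages or semilinear constraints, our results give decidability but not the exact complexity.

## A Details on Section 3

### Proof of Theorem 3.4

For $t\in[0,1]^d$, define a payoff $\varphi_t$ on plays as follows. At each visit to a vertex $v$, an independent coin stops the play with probability $t_v$ and pays $r_v$. A play that is never stopped pays $1$ if it is in $\mathsf{Win}$, and $0$ otherwise. The payoff $\varphi_t$ is the expectation over the coins.

Let $\underline f_t\le\overline f_t$ be the sup-inf and the inf-sup of the $p$-weighted expectation of $\varphi_t$. We have $\underline f_t\in\mathcal F$ and $\underline f_{(0,\dots,0)}=f$. The *guarantee* of a strategy $\sigma$ from $v$ is the vector $(\inf_\tau\mathbb E^{\sigma,\tau}_{v,k}\varphi_t)_k$.

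Under type $k$, the probability of a history $h$ is a product $\sigma[h]\,\tau_k[h]$ of a factor due to Eve and a factor due to the opponents. For each side, the possible families of factors form a compact convex set in the product topology. In particular, an initial lottery between two strategies is equivalent to a strategy.

**Lemma A.1.** *If $\langle p,x\rangle<\underline f_t(v,p)$ for every distribution $p$, then some strategy has guarantee at least $x$ from $v$.*

*Proof.* The vectors lying below some guarantee form a convex, downward-closed set. If $x$ were outside it, a nonzero linear form would weakly separate $x$ from it. By downward closure, this form is nonnegative, so it can be normalized to a distribution $p$. Then $\langle p,x\rangle\ge\underline f_t(v,p)$. ∎

Apply the lemma at $t=(0,\dots,0)$ to constant vectors, in the game restricted to $K$. This gives $\mathrm{val}(v,K)\ge\min_{p\in\mathrm{Dist}(K)}f(v,p)$. The reverse inequality is immediate.

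**Positive discounts.** Suppose that all $t_j>0$. The expected payoff is then continuous and affine in each side's factors, so $\underline f_t=\overline f_t$ by the minimax theorem.

In the inf-sup, the opponents choose a first move $y$ and, independently for each pair $(a,w)$, a continuation. Eve then chooses a best first action and best continuations. After $(a,w)$, the weights are $p\,y^{a,w}$. Hence $\overline f_t=T_t\overline f_t$, and both values equal $f_t$.

**Removing one discount.** Fix $j$, and fix $t_1=\dots=t_{j-1}=0$ and $t_{j+1},\dots,t_d>0$. We index payoffs and values by $s=t_j$ alone.

**Lemma A.2.** *Suppose that $\underline f_s=\overline f_s=:f_s$ for all $s>0$. Then $\underline f_0=\overline f_0=\lim_{s\to0}f_s$ in norm.*

*Proof.* Raising $s$ adds stops that pay $1$ if $j$ is even, and $0$ if $j$ is odd. So $\varphi_s$ is nondecreasing in $s\in[0,1]$ if $j$ is even, and nonincreasing if $j$ is odd. By monotonicity and compactness of $\mathcal F$, the functions $f_s$ converge in norm to some $f^*$.

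Fix $\varepsilon>0$ and put $\varepsilon_i=2^{-i}\varepsilon$ for $i\ge0$. Choose $s_i\in(0,\varepsilon_i]$ such that $\|f_{s_i}-f_{s_{i+1}}\|<\varepsilon_i$.

Cut a play into *rounds*, numbered from 0. A new round starts whenever a move enters a vertex of priority $j$. Using the coins for $s=0$, let $u_i$ be the expected payment during round $i$, and let $\omega_i$ be the probability of surviving that round, both conditional on reaching it. If the round never ends, include the parity payment in $u_i$ and set $\omega_i=0$. Let $\pi_i$ be the suffix of the play that starts with round $i$. Only the first vertex of a round can have priority $j$, so
$$\big|\varphi_s(\pi_i)-u_i-\omega_i\varphi_s(\pi_{i+1})\big|\le s.\tag{8}$$
Put $\Omega_i=\omega_0\cdots\omega_{i-1}$ and $\Omega_\infty=\lim_i\Omega_i$. If $\Omega_\infty>0$, then priority $j$ occurs infinitely often and larger priorities occur finitely often. Therefore
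$$\varphi_0=\sum_i\Omega_iu_i+\begin{cases}\Omega_\infty&j\text{ even},\\0&j\text{ odd}.\end{cases}\tag{9}$$

*Case $j$ even.* Monotonicity gives $\overline f_0\le f^*$. Let Eve start round 0 with an arbitrary strategy. Write $X_i\in[0,1]^m$ for the guarantee, for $\varphi_{s_i}$, of the strategy with which she starts round $i$.

When round $i$ ends, the continuation of this strategy has some guarantee $X'$ for $\varphi_{s_i}$. Since $\|f_{s_i}-f_{s_{i+1}}\|<\varepsilon_i$, Lemma A.1 gives a strategy whose guarantee for $\varphi_{s_{i+1}}$ satisfies $X_{i+1}\ge X'-\varepsilon_i\mathbf 1$. She starts the next round with it.

Fix $k$ and $\tau$. Against the strategy of round $i$, the opponents could follow $\tau$ until the round ends, and then play an almost best reply to its continuation. By (8), conditionally on the history at the start of round $i$,
$$X_{i,k}\le\mathbb E[u_i+\omega_iX'_k]+s_i\le\mathbb E[u_i+\omega_iX_{i+1,k}]+2\varepsilon_i.$$
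Multiplying by $\Omega_i$ and summing gives
$$X_{0,k}\le\mathbb E\Big[\sum_{i<n}\Omega_iu_i+\Omega_n\Big]+4\varepsilon.$$
By (9) and bounded convergence, $X_{0,k}\le\mathbb E\varphi_0+4\varepsilon$. The initial strategy was arbitrary, so $\underline f_0\ge f_{s_0}-4\varepsilon|p|\ge f^*-4\varepsilon|p|$.

*Case $j$ odd.* Monotonicity gives $\underline f_0\ge f^*$. Draw the type from a distribution $p$. Suppose that round $i$ starts at the vertex $v_i$ after the history $h$. The posterior distribution $p^{(i)}$ of the type is proportional to $(p_k\tau_k[h])_k$, and does not depend on Eve's strategy. In this round, the opponents follow a strategy that is $\varepsilon_i$-optimal for $\varphi_{s_i}$ from $(v_i,p^{(i)})$. Put $X_i=f_{s_i}(v_i,p^{(i)})$.

Fix $\sigma$. Against the strategy of round $i$, Eve could follow $\sigma$ until the round ends, and then play almost optimally for $\varphi_{s_i}$ from $(v_{i+1},p^{(i+1)})$. By (8), conditionally on the history at the start of round $i$,
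$$\mathbb E\big[u_i+\omega_if_{s_i}(v_{i+1},p^{(i+1)})\big]\le X_i+\varepsilon_i+s_i.$$
Hence $\mathbb E[u_i+\omega_iX_{i+1}]\le X_i+3\varepsilon_i$. Multiply by $\Omega_i$, sum, and use $X_n\ge0$ and (9). This gives $\mathbb E\varphi_0\le X_0+6\varepsilon$, so $\overline f_0\le f^*+6\varepsilon|p|$.

In both cases, letting $\varepsilon\to0$ proves the lemma. ∎

Apply Lemma A.2 for $j=1,\dots,d$ in turn. It shows that the supremum and the infimum in (1) commute, and that
$$f=\lim_{t_d\to0}\cdots\lim_{t_1\to0}f_t$$
in norm. Allowing an error of $\eta/d$ in each limit shows that $\{t:\|f_t-f\|\le\eta\}$ is large. ∎

## B Details on Section 4

### Proof of Lemma 4.4

Formula (2) extends each $F^+(v,\cdot)$ to a convex 1-Lipschitz function on $\mathbb R^m$. Let $\delta\in(0,1]$ be the maximum of $F^+-F^-$ over vertices and distributions, and put $\varepsilon=\delta/8$. Both functions are nondecreasing and 1-Lipschitz, and they agree when a coordinate is zero. Hence
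$$(F^+-F^-)(v,p)\le\min_kp_k.\tag{10}$$

**Doubling the variables.** For $p\in\mathbb R^m_{>0}$, $q\in\mathbb R^m$ and $\xi\in[-\varepsilon,\varepsilon]^m$, let
$$\chi(p,q)=\sum_k\frac{(q_k-p_k)^2}{p_k},$$
$$\Psi_\xi(v,p,q)=F^+(v,q)-F^-(v,p)-M\chi(p,q)-\varepsilon\Phi(p)+\langle\xi,q\rangle,$$
where $M$ is a large constant. We maximize $\Psi_\xi$ subject to $|p|=1$. Taking $q=p$ shows that the supremum is at least $\delta-2\varepsilon=3\delta/4$.

By the Cauchy–Schwarz inequality, $\chi(p,q)\ge|q-p|^2$. Therefore
$$\Psi_\xi(v,p,q)\le(F^+-F^-)(v,p)+\varepsilon+2|q-p|-M|q-p|^2.$$
Using also (10), we can fix $M\ge8/\delta$, independent of $\xi$, so large that $\Psi_\xi\ge3\delta/4$ implies
$$(F^+-F^-)(v,p)\ge\delta/2,\qquad\min_kp_k\ge\delta/2,\qquad|q-p|\le\delta/8.\tag{11}$$
In particular the supremum is attained, and every maximizer has $q\in\mathbb R^m_{>0}$.

**Choosing a regular maximizer.** Let $(v,p,q)$ maximize $\Psi_\xi$, let $\zeta$ be a subgradient of $F^+(v,\cdot)$ at $q$, and put $A=2M/\delta$. For every $z\in\mathbb R^m$,
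$$0\ge\Psi_\xi(v,p,z)-\Psi_\xi(v,p,q)\ge\langle\zeta-M\nabla_q\chi(p,q)+\xi,\ z-q\rangle-A\|z-q\|_2^2.$$
This forces
$$\zeta=M\nabla_q\chi(p,q)-\xi.\tag{12}$$
Let $\Gamma(z)$ be the supremum of $\Psi_0(\cdot,\cdot,z)$ over vertices and positive distributions. We obtain
$$-A\|z-q\|_2^2\le\Gamma(z)-\Gamma(q)+\langle\xi,z-q\rangle\le0.\tag{13}$$

Suppose that $q'$ comes from a maximizer for another vector $\xi'$. Combine three instances of (13): the lower bound for $(q,\xi)$ at $z$, the upper bound for $(q',\xi')$ at $z$, and the upper bound for $(q,\xi)$ at $q'$. They give
$$\langle\xi'-\xi,\ z-q'\rangle\le A\|z-q\|_2^2.$$
Taking $z=q'+(\xi'-\xi)/(4A)$ yields $\|\xi'-\xi\|_2\le4A\|q'-q\|_2$.

Thus $\xi$ is a Lipschitz function of $q$, defined on the set $C$ of all $q$ that occur in maximizers. Its image is the whole cube $[-\varepsilon,\varepsilon]^m$. Hence $C$ is not a null set.

By Alexandrov's theorem [16, Theorem A.2], a convex function has a second-order Taylor expansion at almost every point. Moreover, two convex functions have the same expansion at almost every point where their values agree. Indeed, almost every such point is a density point of the set where they agree. A polynomial of degree at most two that is $o(|h|^2)$ on a set of density one at the origin is zero.

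We can therefore choose $\xi$ and a maximizer $(v,p,q)$ with two properties. All the functions $F^+(w,\cdot)$ have second-order expansions at $q$. Any two of them with the same value at $q$ have the same expansion.

**Verification.** Let $\Psi^*$ be the maximum, and put
$$S=\{w:\Psi_\xi(w,p,q)=\Psi^*\},\qquad q^+=q,\qquad q^-=p.$$
By (12), the functions $F^+(w,\cdot)$ for $w\in S$ have a common gradient $\zeta$ at $q$. By homogeneity they have the common value $\langle\zeta,q\rangle$ there, and hence a common expansion. Taking $x^+=q\zeta$ gives (a) for $e^+$.

The function $\Psi_\xi$ is homogeneous of degree one in $(p,q)$. So for $\ell\in\mathbb R^m_{>0}$,
$$E(w,\ell):=\Psi^*|p\ell|-\Psi_\xi(w,p\ell,q\ell)\ge0,$$
and $E(w,\mathbf 1)=0$ exactly when $w\in S$.

The terms $|p\ell|$, $\chi(p\ell,q\ell)$ and $\langle\xi,q\ell\rangle$ are linear in $\ell$, and $\Phi(p\ell)=\Phi(p)(\bar\ell-H(\ell))$. Thus $E$ extends continuously to all $\ell\ge0$, and there is a vector $x$, independent of $w$, such that
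$$F^-(w,p\ell)-F^+(w,q\ell)=E(w,\ell)+\varepsilon\Phi(p)H(\ell)+\langle x,\ell\rangle.$$
With $x^-=x^++x$, this reads
$$e^--e^+=E+\varepsilon\Phi(p)H.$$
For $w\in S$, this function vanishes at $\mathbf 1$, which completes (a), and it is at least $\varepsilon\Phi(p)D(w,\cdot)$. For $w\notin S$, it is continuous and positive on the compact set $\{\ell\ge0:\bar\ell=1\}$, where $D(w,\cdot)=1$. So (b) holds for all sufficiently small $\kappa>0$.

Finally, let $v\in S$. By (a), $\langle x^\pm,\mathbf 1\rangle=F^\pm(v,q^\pm)$. By (11),
$$\big(r_v|p|-F^-(v,p)\big)-\big(r_v|q|-F^+(v,q)\big)\ge\delta/2-2|q-p|\ge\delta/4.$$
Hence numbers $\rho_v$ satisfying (c) exist as soon as $\kappa\le\delta/8$. ∎
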